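# N ANCHORS AND NO FEWER: RELATIVE WASSERSTEIN RECOVERY FOR PLANAR POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-anchor linearized optimal transport (MALOT) compares distributions through their transports from several references. Its discrete recovery guarantee is additive and requires the references to cover the data. We ask how many references make the *relative* error bounded on all uniform $N$-point clouds. In the plane, the answer is exactly $N$. With suitable endpoint weights, $N$ rotated copies of a regular $N$-gon approximate every Wasserstein distance within a factor $1+N^{7/2}$, with no condition on position, scale or separation. With $N-1$ finitely supported references, no endpoint weights give any finite factor. The construction combines the symmetry of the polygon with a new inequality for exchange cycles. The obstruction comes from the homology of ordered configuration space. In dimension $d$, the minimum lies between $(N-1)(d-1)+1$ and $(N-1)d$.

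## 1 INTRODUCTION

Linearized optimal transport (LOT) replaces pairwise transport problems by transports from a common reference (Wang et al., 2013). For point clouds of equal size, the reference orders each cloud, and two clouds are compared in that order. This comparison can be unstable. Regular absolutely continuous references give Hölder estimates (Delalande & Mérigot, 2023), while the coordinates of a discrete reference can jump.

Several references can be combined by concatenation (Khurana et al., 2023), by taking the smallest separation (Mahey et al., 2023; Nguyen et al., 2026), or by the endpoint weights of MALOT (Anonymous, 2027). Discrete MALOT has additive error of the order of the anchor covering radius. The relative guarantee in that paper concerns an intrinsic metric on a smooth family. Neither result controls the ratio to $W_2$ for two nearby point clouds.

We determine the number of anchors at which this ratio can first be bounded in the plane. Coverage plays no role. What matters is that every cloud has one anchor whose optimal assignment is far from a tie.

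The closest earlier work concerns continuous orderings of clouds with distinct points. Dym et al. (2024) construct weighted frames of size $(N-1)d$ by sorting projections. Baris (2026) shows that the least number of local continuous ordering rules, the Schwarz genus, equals the Vassiliev–Karasev bound $(d-1)\max_p(N-s_p(N))+1$, where $s_p$ is the digit sum in the prime base $p$. These rules need not come from transport, and continuity does not control relative error near collisions. We show that sorting needs $2N-2$ anchors in the plane, against $N$ for polygons. Our lower bound exceeds the genus whenever $N$ is not a prime power. For 15 planar points, 13 ordering rules suffice, but 15 anchors are necessary.

One ingredient is due to Bhattacharjee et al. (2026). They prove that a generic planar optimal assignment changes at most $N(N-1)$ times during a full rotation. We apply their count to a symmetric anchor, and prove that stability under rotation forces stability under *every* small perturbation.

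Bi-Lipschitz embeddings built from sorted projections (Balan et al., 2022; Dym et al., 2025) address a different problem and can have smaller distortion. They compare projected values, produce no matching between the clouds, and are not subject to our lower bound.

**Contributions.**

1. **An explicit optimal bank.** We give $N$ data-independent anchors and computable endpoint weights with polynomial distortion on all planar $N$-point clouds.
2. **A matching obstruction.** Bounded distortion in $\mathbb R^d$ requires $(N-1)(d-1)+1$ anchors, whatever their finite supports, masses and endpoint weights.
3. **Higher dimensions.** We show that $(N-1)d$ anchors suffice in every dimension.

Section 2 states the problem, Section 3 gives the construction, and Section 4 shows its optimality. All proofs are in the appendices.

## 2 Point Clouds and Their Linearization

### 2.1 Blocks and Endpoint Weights

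Throughout, $N,d\ge2$. For $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, put $\mu_X=N^{-1}\sum_j\delta_{x_j}$, $\|X\|^2=\sum_j|x_j|^2$ and $X_\sigma=(x_{\sigma(j)})_j$. Let $\mathcal C_{N,d}$ be the set of these measures, with repeated points allowed. Then
$$W_2(\mu_X,\mu_Y)=N^{-1/2}\min_\sigma\|X-Y_\sigma\|.$$

An anchor is a finitely supported probability measure $\rho=\sum_a m_a\delta_{z_a}$ with distinct atoms and positive masses. A plan is a nonnegative matrix $P$ with row sums $m_a$ and column sums $1/N$. It is optimal if it maximizes the score $\sum_{a,j}P_{aj}\langle z_a,x_j\rangle$. Fix an optimal plan for each target. The radially completed block of Anonymous (2027) is
$$\psi(\mu_X)=\Big(\big(\sqrt{m_a}(t_a-z_a)\big)_a,\sqrt V\Big),\qquad t_a=\frac1{m_a}\sum_jP_{aj}x_j,\qquad V=\sum_{a,j}P_{aj}|x_j-t_a|^2.$$

For $K$ anchors, write $L_k(\mu,\nu)=\|\psi_k(\mu)-\psi_k(\nu)\|$. *Endpoint weights* are arbitrary functions $\alpha_k\ge0$ on $\mathcal C_{N,d}$ that sum to one. They define
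$$D^2(\mu,\nu)=\sum_{k=1}^K\frac{\alpha_k(\mu)+\alpha_k(\nu)}2\,L_k^2(\mu,\nu).\tag{1}$$
We say that $D$ has *bounded distortion* if $cW_2\le D\le CW_2$ on $\mathcal C_{N,d}$ for some $0<c\le C<\infty$. The *anchor number* $K^\star(N,d)$ is the least $K$ for which this can be achieved.

An anchor is *uniform* if it has $N$ atoms of equal mass. Our constructions use uniform anchors and optimal assignments, with ties broken arbitrarily. Then $V=0$ and $L_k$ is the root-mean-square cost of a matching between the targets, so $L_k\ge W_2$.

### 2.2 Ties and Relative Error

Identify $\mathbb R^2$ with $\mathbb C$. The clouds $\{\pm(\varepsilon+\mathrm i)\}$ and $\{\pm(-\varepsilon+\mathrm i)\}$ are at distance $2\varepsilon$ for small $\varepsilon>0$. The anchor $\{\pm1\}$ orders them oppositely and reports separation $2$. Averaging with further anchors does not remove such a jump.

**Proposition 1 (Positive weights fail).** *For every finite bank, continuous and strictly positive endpoint weights have unbounded distortion on $\mathcal C_{N,d}$.*

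This covers fixed concatenation and the softmax weights of MALOT at every positive temperature. An anchor must be switched off near its ties, and another anchor must be available there.

## 3 The Polygon Bank

### 3.1 Stable Anchors

A uniform anchor with atoms $z_1,\dots,z_N$ is *$r$-stable* at $\mu$, for $r>0$, if $\mu=\mu_X$ for a labeling $X$ such that
$$\sum_j\langle z_j,x_j-x_{\sigma(j)}\rangle\ge r\sum_j|x_j-x_{\sigma(j)}|\qquad\text{for every permutation }\sigma.\tag{2}$$
Every reassignment must lose score in proportion to the displacement it causes. The condition is invariant under translation and dilation of $X$, and it remains meaningful when points collide.

For $K\ge N$, define
$$\rho_k=\frac1N\sum_{j=1}^N\delta_{\exp(\mathrm i\theta_k+2\pi\mathrm ij/N)},\qquad\theta_k=\frac{2\pi k}{NK},\qquad k=1,\dots,K.\tag{3}$$
When $K=N$, these anchors divide the $N^2$-th roots of unity into $N$ regular polygons.

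### 3.2 A Relative Recovery Guarantee

**Theorem 1 (Planar recovery).** *Let $K\ge N$ and $r=2/(N^2K)$. At every $\mu\in\mathcal C_{N,2}$, at least $K-N+1$ of the anchors in Equation (3) are $r$-stable.*

*For $K=N$, let $\alpha(\mu)$ be uniform on the anchors that are $r$-stable at $\mu$. Then, for all $\mu,\nu\in\mathcal C_{N,2}$,*
$$W_2(\mu,\nu)\le\min_kL_k(\mu,\nu)\le D(\mu,\nu)\le(1+N^{7/2})\,W_2(\mu,\nu).\tag{4}$$
*Moreover, $D(\mu,\nu)=W_2(\mu,\nu)$ if the $N$ points of each cloud are at least $s>0$ apart and $W_2(\mu,\nu)\le N^{-7/2}s$.*

The mechanism is a pigeonhole argument. A regular polygon returns to itself after $1/N$ of a turn. The $N(N-1)$ possible changes of assignment therefore occupy at most $N-1$ angles modulo $2\pi/N$. One of $N$ equally spaced anchors stays away from all of them.

This gives stability in one direction, whereas Equation (2) concerns all $2N$ coordinates of the anchor. The main estimate, Lemma 2, shows that rotation breaks every tied exchange cycle at a rate proportional to the cycle's length. An anchor that is close to a tie in any direction is therefore close to a tie under rotation. Appendix A gives the proof.

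### 3.3 Computation

**Algorithm 1** Polygon-MALOT.

**Require:** Planar clouds $\mu_1,\dots,\mu_n$ with $N$ points each.

1. Form the bank in Equation (3) with $K=N$, and set $r=2/N^3$.
2. Solve the assignment from each anchor to each cloud, and store the ordered cloud.
3. Mark the anchor stable if the complete digraph with edge lengths $\langle z_j,x_j-x_l\rangle-r|x_j-x_l|$ has no negative cycle.
4. Weight each cloud's stable anchors equally, and evaluate Equation (1).

**Ensure:** Dissimilarities satisfying Equation (4).

Step 3 is equivalent to Equation (2), because permutations decompose into cycles. Steps 2 and 3 take $O(N^4)$ real operations per cloud, and each comparison takes $O(N^2)$. The rule $\min_kL_k$ needs no stability test and returns a feasible matching.

## 4 The Minimum Number of Anchors

### 4.1 A Lower Bound for Arbitrary Banks

**Theorem 2 (Anchor obstruction).** *Let $K\le(N-1)(d-1)$.*

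*(i) No choice of $K$ finitely supported anchors, optimal plans and endpoint weights has bounded distortion on $\mathcal C_{N,d}$. This holds with or without the radial coordinate $\sqrt V$.*

*(ii) If the anchors are uniform, then $\min_kL_k/W_2$ is unbounded. Weights that depend arbitrarily on the pair therefore also fail.*

**Corollary 1 (Planar anchor number).** *For every $N\ge2$, $K^\star(N,2)=N$.*

The labeled clouds for which a given plan is uniquely optimal form an open convex cell. Bounded distortion forces configuration space to be a union of intersections of such cells, with at most one cell from each anchor in an intersection. Such a union has no homology in degrees $K$ and above. Configuration space has homology in degree $(N-1)(d-1)$. Convexity is what distinguishes anchors from general ordering rules. Appendix B gives the details.

### 4.2 Collinear Anchors and Higher Dimensions

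**Theorem 3 (Recovery in any dimension).** *Let $K=(N-1)d$. For almost every choice of unit vectors $\xi_1,\dots,\xi_K$, the uniform anchors on $\{(j/N)\xi_k\}_{j=1}^N$ admit endpoint weights of bounded distortion. Hence*
$$(N-1)(d-1)+1\le K^\star(N,d)\le(N-1)d.$$
*In the plane, no bank of fewer than $2N-2$ collinear uniform anchors has bounded distortion.*

The count $(N-1)d$ appears in Dym et al. (2024) for distinct points. Appendix C obtains a margin that is uniform as points collide. For $N\ge3$, the last assertion shows that sorting cannot attain Corollary 1.

## 5 Conclusion

Exactly $N$ anchors are needed for bounded relative error on planar $N$-point clouds, and rotated regular polygons attain this number. The endpoint rule of MALOT is unchanged, but its weights measure stability instead of proximity. The results are worst-case guarantees, and we report no experiments. We do not claim that the exponent $7/2$ is optimal, and the exact anchor number remains open when $N,d\ge3$.

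## A Recovery Proofs

### A.1 From Stability to Relative Error

**Lemma 1 (Stability at one endpoint).** *Suppose a uniform anchor in the closed unit ball of $\mathbb R^d$ is $r$-stable at $\mu$. Then, for every $\nu\in\mathcal C_{N,d}$,*
$$L(\mu,\nu)\le(1+2\sqrt N/r)\,W_2(\mu,\nu).$$
*If the points of $\mu$ are at least $s$ apart and $W_2(\mu,\nu)<rs/\sqrt{2N}$, then $L(\mu,\nu)=W_2(\mu,\nu)$.*

*Proof.* Let $X$ satisfy Equation (2). Every optimal ordering of $\mu$ gives the tuple $X$. Label $\nu=\mu_Y$ so that $E=X-Y$ has norm $\sqrt N\,W_2(\mu,\nu)$. Let $Y_\sigma$ be the ordering selected by the anchor, and suppose $\sigma$ moves $m$ indices. Optimality gives $\sum_j\langle z_j,y_j-y_{\sigma(j)}\rangle\le0$, so
$$r\sum_j|x_j-x_{\sigma(j)}|\le\sum_j\langle z_j,e_j-e_{\sigma(j)}\rangle\le2\sqrt m\,\|E\|.\tag{5}$$
Therefore
$$\sqrt N\,L=\|X-Y_\sigma\|\le\|X-X_\sigma\|+\|E\|\le(1+2\sqrt N/r)\|E\|.$$
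In the separated case, the left side of Equation (5) is at least $rms$. If $m\ge2$, this gives $W_2\ge rs/\sqrt{2N}$. Below that threshold, $\sigma$ is the identity. □

### A.2 Rotation Breaks Every Tied Cycle

Let $p_1,\dots,p_N$ be the vertices, in counterclockwise order, of a regular polygon on the unit circle. Let $z_1,\dots,z_N$ be anchor atoms with $|z_j-p_j|\le N^{-2}$.

Suppose two assignments differ by one cycle of length $\ell\ge2$. We index its target points $u_a$ and atoms $w_a$ by $a\in\mathbb Z/\ell$, so that $u_a$ is assigned to $w_a$ in the first assignment and to $w_{a+1}$ in the second. Let $q_a$ be the polygon vertex corresponding to $w_a$, and put
$$v_a=u_a-u_{a-1},\qquad T=\sum_a\langle\mathrm iq_a,v_a\rangle.$$
We omit the factor $1/N$ from scores. For the unperturbed polygon rotated by $t$, the first score minus the second is
$$G(t)=\sum_a\langle e^{\mathrm it}q_a,v_a\rangle=G(0)\cos t+T\sin t.\tag{6}$$

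**Lemma 2 (Cycle inequality).** *If the target points are distinct and both assignments are optimal for $z_1,\dots,z_N$, then*
$$|T|\ge\frac3{2N}\sum_a|v_a|.$$
*For $\ell\ge3$, the atoms $w_1,\dots,w_\ell$ traverse the boundary of their convex hull, counterclockwise if $T>0$ and clockwise if $T<0$.*

Bhattacharjee et al. (2026) prove simplicity and orientation of generic transition cycles. The inequality is the additional fact we need.

*Proof.* The chord from $p_j$ to $p_{j+m}$, for $1\le m<N$, makes angle $\pi m/N$ with the tangent $\mathrm ip_j$. Its length is at least $2\sin(\pi/N)\ge4/N$. Perturbing its endpoints changes its direction by at most $\arcsin(1/(2N))\le\pi/(4N)$. The angles of $z_{j+m}-z_j$, measured from $\mathrm ip_j$, thus increase strictly with $m$ and lie in $[\beta,\pi-\beta]$, where $\beta=3\pi/(4N)$. In particular, the $z_j$ are in strictly convex position, in their original order.

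Linear programming duality gives functions $f,g$ with $\langle u,z\rangle\le f(u)+g(z)$ for all target points and atoms, with equality on every pair used by an optimal assignment. The affine function $A_a(z)=\langle u_a,z\rangle-f(u_a)$ is therefore at most $g$ on the atoms, with equality at $w_a$ and $w_{a+1}$. For $a\ne b$, the difference $A_a-A_b$ is nonconstant, nonnegative on $[w_a,w_{a+1}]$ and nonpositive on $[w_b,w_{b+1}]$. If these chords crossed at an interior point, it would vanish on both chords and hence everywhere. So no two chords cross.

If a chord $[w_a,w_{a+1}]$ had cycle vertices on both sides, the path $w_{a+2},\dots,w_{a-1}$ would cross it. The cycle therefore follows the boundary of its convex hull.

The function $A_a-A_{a-1}$ has gradient $v_a$ and vanishes at $w_a$, so
$$\langle v_a,w_{a+1}-w_a\rangle\ge0\ge\langle v_a,w_{a-1}-w_a\rangle.\tag{7}$$
Suppose $\ell\ge3$ and the cycle is counterclockwise. Measured from $\mathrm iq_a$, the two chords in Equation (7) have angles $\beta\le\varphi_1<\varphi_2\le\pi-\beta$. The two inequalities force $v_a$ to have angle $\varphi-\pi/2$ for some $\varphi\in[\varphi_1,\varphi_2]$. Hence
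$$\langle\mathrm iq_a,v_a\rangle=|v_a|\sin\varphi\ge|v_a|\sin\beta\ge\frac3{2N}|v_a|.$$
Summation proves this case. Complex conjugation reverses both the orientation and the sign of $T$, which gives the clockwise case.

If $\ell=2$, Equation (7) gives $v_a=-\mathrm i\lambda(w_{a+1}-w_a)$ with the same real $\lambda\ne0$ for both indices. Both terms of $T$ have the sign of $\lambda$ and magnitude at least $|v_a|\sin\beta$. □

**Lemma 3 (Rotational stability implies stability).** *Let $X$ have distinct points. Suppose the identity assignment is optimal for the atoms $e^{\mathrm it}p_j$ whenever $|t|\le\gamma$, where $0<\gamma\le\pi/4$. If $0<r\le N^{-2}$ and $r<3\gamma/(2N)$, the anchor on $p_1,\dots,p_N$ is $r$-stable at $\mu_X$.*

*Proof.* We claim that the identity is optimal for all atoms $z_j$ with $|z_j-p_j|\le r$. Otherwise, move linearly from $(p_j)$ to a counterexample and stop at the last position where the identity is optimal. Another permutation is optimal there. The score losses of its cycles are nonnegative and sum to zero, so one nontrivial cycle is tied with the identity.

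For this cycle, $\sum_a\langle w_a,v_a\rangle=0$. With $\Lambda=\sum_a|v_a|>0$, we obtain
$$G(0)=\sum_a\langle q_a-w_a,v_a\rangle\le r\Lambda.$$
On the other hand, $G(\pm\gamma)\ge0$. Equation (6) and Lemma 2 give
$$G(0)\ge|T|\tan\gamma\ge\frac{3\gamma}{2N}\Lambda>r\Lambda.$$
This contradiction proves the claim.

Given $\sigma$, choose $z_j=p_j-r(x_j-x_{\sigma(j)})/|x_j-x_{\sigma(j)}|$ when $\sigma(j)\ne j$, and $z_j=p_j$ otherwise. Comparing the identity with $\sigma$ for these atoms gives Equation (2) for the atoms $p_j$. □

### A.3 Counting Tie Angles

Put $\omega=e^{2\pi\mathrm i/N}$. Call $X$ *generic* if the $N!$ numbers $c_\sigma=\sum_j\omega^{-j}x_{\sigma(j)}$ are distinct. Generic clouds are dense and have distinct points. The score of $\sigma$ for the atoms $e^{\mathrm i\theta}\omega^j$ is $\operatorname{Re}(e^{-\mathrm i\theta}c_\sigma)$. A *tie angle* is a value of $\theta$ at which the maximizer is not unique.

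**Lemma 4 (Tie count).** *A generic cloud has at most $N-1$ tie angles modulo $2\pi/N$.*

This follows by symmetry from Theorem 2 of Bhattacharjee et al. (2026). For completeness, we give their phase argument, which simplifies in convex position.

*Proof.* There are finitely many tie angles per period. For an optimal assignment at angle $\theta$, let $z(j)$ be the atom assigned to $x_j$, and define
$$S=\sum_{j<l}\operatorname{Arg}\frac{z(j)-z(l)}{x_j-x_l}.$$
No transposition improves the score, so each term lies in $[-\pi/2,\pi/2]$. Between tie angles, $S$ increases at rate $\binom N2$. It has period $2\pi/N$, so its jumps over one period sum to $-\pi(N-1)$. It suffices to show that each tie angle lowers $S$ by at least $\pi$.

The optimal assignments just before and just after a tie differ, because a nonzero sinusoid has only simple zeros. Both are optimal at the tie, so each cycle of their difference has zero score loss there. We perform these cycles one at a time. Each is strictly favorable just after the tie, so $T<0$ in Equation (6). During one exchange, every term of $S$ changes by a number in $[-\pi,\pi]$.

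First fix an atom $z$ outside the cycle. The vectors $w_a-z$ lie in an open half-plane, so they have arguments $b_a$ in an open interval of length $\pi$. The term pairing $u_a$ with the target of $z$ changes by $b_{a+1}-b_a$ modulo $2\pi$. This number lies in $(-\pi,\pi)$, so it is the exact change. These changes sum to zero.

It remains to consider pairs within the cycle. If $\ell=2$, then $G(t)=\langle e^{\mathrm it}(w_1-w_2),u_1-u_2\rangle$ vanishes at zero and is negative just afterwards. The pair's term therefore changes from $\pi/2$ to $-\pi/2$.

If $\ell\ge3$, Lemma 2 shows that the cycle is clockwise. Write $w_a=e^{\mathrm it_a}$ with $t_1>\dots>t_{\ell+1}=t_1-2\pi$, and put $\delta_a=t_a-t_{a+1}$. The identity
$$w_a-w_b=2\mathrm i\sin\Big(\frac{t_a-t_b}2\Big)e^{\mathrm i(t_a+t_b)/2}$$
shows that the term of the pair $a<b$ changes by $-(\delta_a+\delta_b)/2$ modulo $2\pi$. This lies in $(-\pi,0)$ and is again the exact change. Since $\sum_a\delta_a=2\pi$, the total is $-\pi(\ell-1)$. □

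### A.4 Proof of Theorem 1

Put $\gamma=\pi/(NK)$. The $K$ open intervals $(\theta_k-\gamma,\theta_k+\gamma)$ are disjoint modulo $2\pi/N$. For generic $X$, Lemma 4 leaves at least $K-N+1$ of them free of ties. On the closure of each such interval, one assignment is optimal throughout. The value $r=2/(N^2K)$ satisfies the conditions of Lemma 3, so the corresponding anchors are $r$-stable.

The set of $X$ at which a given anchor is $r$-stable is a finite union, over labelings, of closed sets. Having at least $K-N+1$ stable anchors is therefore a closed condition. By density, it holds for every $X$, including those with repeated points.

For $K=N$, we have $r=2/N^3$. Every anchor with positive weight in Equation (1) is stable at one of the two endpoints. Lemma 1 bounds its separation by $(1+N^{7/2})W_2$. Together with $L_k\ge W_2$, this proves Equation (4). The last assertion follows from Lemma 1 because $rs/\sqrt{2N}=\sqrt2\,N^{-7/2}s$. □

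## B Obstruction Proofs

### B.1 Cells and Jumps

Let $\Omega\subset(\mathbb R^d)^N$ be the set of labeled clouds with distinct points. It is open, dense and connected.

Fix an anchor. The *cell* of a plan $P$ is the set of $X\in(\mathbb R^d)^N$ for which $P$ is the unique optimal plan. We consider only nonempty cells. The anchor is *tied* at $X$ if $X$ lies in none of its cells.

The score of $P$ is $\langle g(P),X\rangle$, where $g(P)_j=\sum_aP_{aj}z_a$. Let $Q$ be the polytope of all $g(P)$, and let $Q_X$ be its face maximizing this score. We view the support of a matrix as a bipartite graph on atoms and target indices.

Suppose the support of an optimal plan contains a cycle, with alternating $\pm1$ matrix $\Gamma$. Small multiples of $\Gamma$ of either sign preserve feasibility, and hence optimality. Moreover,
$$g(\Gamma)_j\ne0\quad\Longleftrightarrow\quad j\text{ lies on the cycle}.\tag{8}$$
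The midpoint of two distinct optimal plans contains a cycle, since their difference has zero row and column sums. The anchor is thus tied at $X$ exactly when $Q_X$ has more than one point. Its cells are the interiors of the normal cones at the vertices of $Q$. They are finitely many disjoint open convex sets with dense union.

**Lemma 5 (A tie produces a jump).** *If the anchor is tied at $X\in\Omega$, there are two cells with $X$ in their closures whose plans $P,P'$ satisfy $\sum_j(P-P')_{aj}x_j\ne0$ for some atom $a$.*

*Proof.* Choose an edge of $Q_X$ with endpoints $g(P)$ and $g(P')$. Then $X$ is in the closure of both cells. The edge equals $Q_{X'}$ for some $X'$. Put $\Delta=P-P'$, and suppose that $\sum_j\Delta_{aj}x_j=0$ for every $a$.

In the support of $\Delta$, each target vertex has degree at least two. Each atom has degree at least three, since degree two would force two points of $X$ to coincide. Choose a cycle $\Gamma$ in this support and delete one of its target vertices $j$. The remaining graph is nonempty with minimum degree at least two, so it contains a cycle $\Gamma'$ avoiding $j$.

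Both cycles lie in the support of $(P+P')/2$, which is optimal at $X'$. The nonzero vectors $g(\Gamma)$ and $g(\Gamma')$ are therefore both parallel to the edge. By Equation (8), exactly one of them vanishes in coordinate $j$, a contradiction. □

**Lemma 6 (Consequences of bounded distortion).** *Suppose $D$ has bounded distortion, and let $X\in\Omega$.*

*(a) If anchor $k$ is tied at $X$, then $\sup_{\|Y-X\|\le\varepsilon}\alpha_k(\mu_Y)\to0$ as $\varepsilon\to0$.*

*(b) For each $j\ne l$, some anchor has a cell that contains $X$ and is disjoint from $\{Y:y_j=y_l\}$.*

*Proof.* (a) Choose $Y',Y''$ within $\varepsilon$ of $X$ in the two cells from Lemma 5. Their barycentric coordinates have different limits as $\varepsilon\to0$. For small $\varepsilon$, their $L_k$-separation is thus at least some fixed $2b>0$. Every $Y$ has separation at least $b$ from one of them. If $\|Y-X\|\le\varepsilon$, the bound $D\le CW_2$ gives $\alpha_k(\mu_Y)b^2/2\le4C^2\varepsilon^2/N$.

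(b) If a cell meets $\{y_j=y_l\}$, then columns $j$ and $l$ of its plan are equal, since swapping them preserves optimality there. A uniquely optimal plan has no cycle in its support. Two equal columns must therefore be concentrated on one common atom.

Suppose the assertion fails, so that this holds for every anchor not tied at $X$. Choose $Y\in\Omega$ close to $X$ and inside a cell of every anchor. Obtain $Y'\ne Y$ by rotating $y_j,y_l$ about their midpoint. Take the rotation so small that $Y'$ lies in the same cells and $W_2(\mu_Y,\mu_{Y'})=N^{-1/2}\|Y-Y'\|$.

The rotation preserves $y_j+y_l$ and $|y_j|^2+|y_l|^2$. Every anchor not tied at $X$ therefore has $L_k(\mu_Y,\mu_{Y'})=0$.

Every other anchor uses a common plan $P$ for $Y$ and $Y'$. In $L^2(P)$, decompose each cloud orthogonally into its conditional mean given the atom and a residual of norm $\sqrt V$. The reverse triangle inequality for the residuals gives
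$$L_k^2\le\sum_{a,m}P_{am}|y_m-y'_m|^2=W_2^2.$$
Consequently $D^2/W_2^2$ is at most the total pair weight of the anchors tied at $X$. By (a), this tends to zero as $Y,Y'\to X$, contradicting $D\ge cW_2$.

Both arguments also apply when the radial coordinate is omitted. □

*Proof of Proposition 1.* Suppose the distortion is bounded. By Lemma 6(a) and positivity, no anchor is tied anywhere on $\Omega$. Since $\Omega$ is connected, it lies in a single cell of each anchor. That cell is convex and dense, so it is the whole space. This contradicts Lemma 6(b). □

### B.2 Proof of Theorem 2

Consider $K$ finite families, each consisting of pairwise disjoint open convex subsets of a Euclidean space. A *selection* $s$ picks one set from each of $|s|\ge1$ of the families. Write $C_s$ for the intersection of the selected sets. The following is a variant of the standard nerve argument.

**Lemma 7 (Convex covers).** *If $U$ is a union of sets $C_s$, then $H_q(U;\mathbb Z)=0$ for $q\ge K$.*

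*Proof.* For $0\le m<K$, let $U_m$ be the union of all $C_s\subset U$ with $|s|\ge K-m$. We prove by induction that $H_q(B\cap U_m)=0$ for $q>m$ and every open convex $B$. For $m=0$, the set $B\cap U_0$ is a disjoint union of open convex sets.

For $m\ge1$, add the sets $B\cap C_s$, with $C_s\subset U$ and $|s|=K-m$, to $B\cap U_{m-1}$ one at a time. Suppose two distinct selections $s,s'$ of this kind have $C_s\cap C_{s'}\ne\emptyset$. They agree on their common families, so together they form a larger selection, and $C_s\cap C_{s'}\subset U_{m-1}$.

The new convex set therefore meets the previous union exactly in $(B\cap C_s)\cap U_{m-1}$. By induction, this intersection has no homology above degree $m-1$. The Mayer–Vietoris sequence shows that the enlarged union has none above degree $m$. Finally, take $B$ to be the whole space and note that $U=U_{K-1}$. □

We use the classical fact that $H_{(N-1)(d-1)}(\Omega;\mathbb Z)$ is free of rank $(N-1)!$ (Arnold, 1969; Cohen, 1976).

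*Part (i).* Suppose $D$ has bounded distortion. For each $X\in\Omega$, select all cells containing $X$. By Lemma 6(b), this selection is nonempty and its intersection lies in $\Omega$. Lemma 7 applies with $U=\Omega$ and gives $K>(N-1)(d-1)$.

*Part (ii).* A uniquely optimal plan from a uniform anchor is an assignment. Its columns are distinct, so its cell lies in $\Omega$. By Lemma 7, the cells of $K\le(N-1)(d-1)$ anchors cannot cover $\Omega$. Some $X\in\Omega$ is therefore tied for every anchor.

Choose $E$ so that $\langle\cdot,E\rangle$ takes distinct values on the vertices of each anchor's face $Q_X$. For small $\varepsilon>0$, every anchor has different unique assignments at $X+\varepsilon E$ and $X-\varepsilon E$. Since $X$ has distinct points, all their separations $L_k$ stay bounded away from zero. Their Wasserstein distance tends to zero. □

## C Collinear Anchors

*Proof of Theorem 3.* We use a spanning-tree argument familiar from rigidity theory (Whiteley, 1988). Call a loopless multigraph on $S\subset\{1,\dots,N\}$, with $|S|\ge2$, *tight* if it has $d(|S|-1)$ edges and each nonempty $S'\subset S$ spans at most $d(|S'|-1)$ edges. By Nash-Williams (1964), a tight multigraph is a union of $d$ edge-disjoint spanning trees.

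Give its edges $(j_k,l_k)$ distinct labels $k\in\{1,\dots,K\}$. On configurations indexed by $S$, modulo translation, consider the square linear map
$$X_S\longmapsto\big(\langle\xi_k,x_{j_k}-x_{l_k}\rangle\big)_k.$$
It is invertible if $\xi_k$ is the $m$-th coordinate vector for all edges of the $m$-th tree. Its determinant is thus a nonzero multilinear polynomial in the directions. There are finitely many labeled tight multigraphs. For almost every choice of directions, one $\eta>0$ therefore satisfies
$$\max_k|\langle\xi_k,x_{j_k}-x_{l_k}\rangle|\ge\eta\operatorname{diam}(X_S)\tag{9}$$
for all of them and all $X_S$.

We claim that every $X$ has a direction $\xi_k$ with
$$|\langle\xi_k,x_j-x_l\rangle|\ge\eta|x_j-x_l|\qquad\text{for all }j,l.\tag{10}$$
Otherwise, choose a violating pair for each $k$. These pairs form a multigraph with $d(N-1)$ edges. Take a minimal set $S$, with $|S|\ge2$, that spans at least $d(|S|-1)$ edges, and keep exactly that many. The resulting multigraph is tight and contradicts Equation (9).

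For a direction satisfying Equation (10), label $X$ so that $t_j=\langle\xi_k,x_j\rangle$ is nondecreasing. Given $\sigma$, put $n_m=\#\{j\le m:\sigma(j)>m\}$. The set $\{j:\sigma(j)>m\}$ arises from $\{j:j>m\}$ by replacing $n_m$ indices with smaller ones. Hence
$$\sum_j\frac jN(t_j-t_{\sigma(j)})\ge\frac1N\sum_{m<N}(t_{m+1}-t_m)n_m=\frac1{2N}\sum_j|t_j-t_{\sigma(j)}|.$$
By Equation (10), this anchor is $\eta/(2N)$-stable. Weighting stable anchors equally and applying Lemma 1 gives bounded distortion. The lower bound on $K^\star$ is Theorem 2.

Finally, take at most $2N-3$ collinear uniform anchors in the plane. Extend the set of their normal directions to $2N-3$ distinct unoriented directions. Choose $x_1\ne x_2$ differing along the first, and split the others into $N-2$ pairs. For each pair, add the intersection of the line through $x_1$ in one direction with the line through $x_2$ in the other. The resulting $N$ points are distinct, and for every anchor two of them have the same projection on its line. All anchors are tied at this cloud, so the last paragraph of Appendix B.2 shows that $\min_kL_k/W_2$ is unbounded. □
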